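# SECOND ORDER SENSITIVITY AND DUALITY FOR NONCONVEX CONTINUOUS PROGRAMS CONTAINING ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous programming problem is considered whose integrand is the sum of a smooth function, not necessarily convex in the state, and an arbitrary norm of a linear function of the state. The smooth part is of class $C^3$, with positive definite Hessian in the velocity and standard growth. The constraints are assumed to be slack, for all velocities, near the terminal point. The optimal value, as a function of the end value, is in general neither semiconvex nor semiconcave. It is shown that its second derivatives are nevertheless measures, and that it has a second order expansion almost everywhere. For almost every such end value, strong and converse duality hold for the augmented Lagrangian of the end condition, without a solvability hypothesis. One linear bound on a velocity destroys these conclusions: apart from explicit terms, every 1-Lipschitz function of one variable then occurs as an optimal value.

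2020 *Mathematics subject classification*: 49 K 40, 49 N 15, 90 C 31, 35 F 21.

## 1. Introduction

Chandra, Craven and Husain [11] extended the duality theory of Mond and Hanson [18] to cone constrained variational problems with arbitrary norms. Their duality theorem assumes convexity. Their converse theorem assumes also that a stationary point of the Lagrangian can be chosen to vary continuously with the multiplier. They suggested that convexity might be relaxed, and later work such as [3, 24] does so under hypotheses which still make every extremal optimal.

When some extremals are not optimal, the usual replacement for the Wolfe dual is the augmented Lagrangian dual of Rockafellar [19]. It has a solution with no duality gap exactly when the optimal value $V$, as a function of the right side of the dualized constraint, is touched from below by a paraboloid. Duality thus depends on the second order behaviour of $V$. Here the dualized constraint is the end condition $x(b)=\beta$, and the path constraints remain in the inner problem.

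Two cases are classical. If the problem is convex, then $V$ is convex [21]. If the integrand is smooth, or semiconcave in the state, then $V$ is semiconcave [10]. In both cases Alexandrov's theorem applies. A nonconvex integrand containing a norm belongs to neither case. Competing extremals give $V$ concave corners, while arcs which rest on a corner of the norm make its second derivative unbounded above.

For such integrands, as for state constraints, the known estimates give semiconcavity with a fractional modulus [9, 10], which yields no second derivatives. With one state variable, the theory of scalar balance laws [17] is available. The second order theories in [1, 2, 6, 7] require smooth or piecewise smooth data, whereas the corners of an arbitrary norm may be dense. No earlier second order result seems to cover nonconvex problems with arbitrary norms in several variables.

The following are proved for every initial value, under the smoothness, Legendre and growth hypothesis (A) of Section 2. They hold on the set of attainable end values near which the constraints are slack for all velocities.

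* The marginal value $\nabla V$ has locally bounded variation. The bound depends on the norm term only through its Lipschitz constant (Theorem 1).
* With penalty parameter $K$, a duality gap remains, locally, only on a set of measure $O(1/K)$. Converse duality holds for almost every $\beta$ when $K$ is large (Theorems 2 and 3).
* For almost every $\beta$, $V$ has a second order expansion, and a terminal part of the optimal arc is unique and Lipschitz stable (Theorem 4).

No constraint qualification or assumption on the structure of optimal arcs is made. Theorem 5 shows that the restriction on velocity constraints cannot be dropped, and that the static analogue is false.

The proof continues the problem a little beyond the current time, without its norm term and with a slowly shrinking horizon. A volume balance then controls the largest eigenvalue of the Hessian. Regularization by a short Hamilton–Jacobi evolution is familiar from Bernard [5], and the verification argument is of Krotov's type [16]. Contact sets are measured by the area formula, as in the Alexandrov–Bakelman–Pucci arguments of Cabré [8] and Savin [22]. The counterexample adapts constructions of Whitney [23] and Assouad [4].

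## 2. Notations and statement of the problems

Let $I=[a,b]$. An *arc* is an absolutely continuous function with values in $\mathbf R^n$. The symbol $|\cdot|$ denotes Euclidean norm, Lebesgue measure or total variation, according to context. Open balls are written $B_r(x)$, and $B_r=B_r(0)$.

As in [11], $P(t)$ and $Q_j(t)$ are continuous matrix functions, $\|\cdot\|_A$ and $\|\cdot\|_{B(j)}$ are arbitrary norms, and $\|Q_.(t)x\|_{B.}$ is the vector with components $\|Q_j(t)x\|_{B(j)}$. Let $g$ be a continuous vector function and $S$ a convex cone. The primal problem is

$$\text{(P):}\quad\text{Minimize}\quad \Phi(x)=\int_I\big[f(t,x,\dot x)+\|P(t)x\|_A\big]\,dt\tag{1}$$

subject to $x(b)=\beta$ and

$$x(a)=\alpha,\qquad g(t,x,\dot x)+\|Q_.(t)x\|_{B.}\in-S\quad\text{a.e.}\tag{2}$$

An arc satisfying (2) is *admissible*. With $\alpha$ fixed, $V(\beta)$ denotes the infimum in (P). The standing hypothesis is as follows.

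**(A):** $f(t,x,v)$ is of class $C^3$ on $\mathbf R\times\mathbf R^n\times\mathbf R^n$, and $f_{vv}$ is positive definite. Also $f\geqslant\theta(|v|)$, where $\theta$ is bounded below and $\theta(r)/r\to\infty$. Finally, $|f_x|/(1+|f|)$ is bounded whenever $(t,x)$ is bounded.

Adding a constant, we take $\theta\geqslant0$. The Hamiltonian $H(t,x,p)=\max_v[p\cdot v-f(t,x,v)]$ is of class $C^3$, with $H_{pp}$ positive definite.

Write $N(t,x)=\|P(t)x\|_A$. We use only that $N$ is continuous and nonnegative, and that, for some $k$, each $N(t,\cdot)$ is convex and $k$-Lipschitz with $N(t,0)\leqslant k$.

Call $\beta$ *slack* if $V(\beta)<\infty$ and the inclusion in (2) holds for all $(t,x)$ near $(b,\beta)$ and all velocities. Let $\mathcal O$ be the set of slack end values. If $g$ does not involve $\dot x$, then $\mathcal O$ contains every $\beta$ with $V(\beta)<\infty$ at which the constraint function lies in $-\operatorname{int}S$. The constraints may be active in any manner at earlier times.

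For $K>0$, the dual problem is to maximize over $\mu\in\mathbf R^n$ the function

$$\text{(D}_K\text{):}\quad \Psi_K(\mu)=\inf\Big\{\Phi(x)-\mu\cdot(x(b)-\beta)+\tfrac K2|x(b)-\beta|^2:\ x\text{ admissible}\Big\}.\tag{3}$$

Always $\Psi_K(\mu)\leqslant V(\beta)$, and equality holds if and only if

$$V(\beta')\geqslant V(\beta)+\mu\cdot(\beta'-\beta)-\tfrac K2|\beta'-\beta|^2\qquad(\beta'\in\mathbf R^n).\tag{4}$$

Some standard facts will be used [13, 20]. If $w$ is semiconcave, almost every $q$ is an *Alexandrov point*. There $w$ has a second order expansion with symmetric matrix $\nabla^2w(q)$, and all supergradients at $q+z$ equal $\nabla w(q)+\nabla^2w(q)z+o(|z|)$. The distributional Hessian $D^2w$ is $\nabla^2w\,dq$ plus a negative semidefinite singular measure. The area formula applies to any map on a Borel set which is differentiable relative to that set, since the set splits into countably many pieces on which the map is Lipschitz.

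**LEMMA 1.** *Let $\beta_0\in\mathcal O$. There are $s<b$ and a lower semicontinuous $u_0$, bounded on a nonempty compact set and $+\infty$ elsewhere, such that*

$$u(t,x)=\min\Big\{u_0(y(s))+\int_s^t\big[f(t',y,\dot y)+N(t',y)\big]dt':\ y\text{ an arc},\ y(t)=x\Big\}\tag{5}$$

*satisfies $u(b,\beta)=V(\beta)$ for $\beta$ near $\beta_0$. For these $\beta$, optimal arcs of* (P) *restrict to minimizers in* (5).

*If $t\geqslant(s+b)/2$ and $x$ is bounded, then $u(t,\cdot)$ is Lipschitz. The minimizers $y$ and their costates $p=f_v(\cdot,y,\dot y)$ are then bounded and Lipschitz, and*

$$\dot y=H_p(t,y,p),\qquad \dot p\in-H_x(t,y,p)+\partial N(t,y).\tag{6}$$

*All bounds depend on $N$ only through $k$.*

**PROOF.** First fix both ends of $y$ in a bounded set, on a time interval of length bounded below. A minimizer exists by Tonelli's theorem. Comparison with a segment bounds its cost, and hence its range. The last condition in (A) is a generalized Tonelli–Morrey condition, under which a minimizer has an absolutely continuous costate satisfying (6) [12, Chapter 4].

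The same condition bounds $\int|\dot p|$. Since the cost is bounded, $|\dot y|$ is bounded on a set of positive measure. Thus $p$, $\dot y$ and $\dot p$ are bounded throughout. Adding affine functions to $y$ shows that the least cost is locally Lipschitz in both ends.

Replacing the last part of an admissible arc by a segment gives $V<M_0$ near $\beta_0$, for some $M_0$. Arcs of cost at most $M_0$ have a common modulus of continuity. Choose $s$ so near $b$ that all such arcs on $[s,b]$ which end near $\beta_0$ lie where the constraint is slack.

Let $u_0(z)$ be the infimum of the costs of admissible arcs on $[a,s]$ ending at $z$, when this is at most $M_0$, and let it be $+\infty$ otherwise. Splitting and joining arcs at time $s$ shows that $V$ is the infimum in (5). Since the least cost is continuous in its initial point, $u_0$ may be replaced by its lower semicontinuous hull. ∎

## 3. Bounded variation of the marginal value

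**THEOREM 1 (Bounded variation).** *Assume* (A). *Then $\mathcal O$ is open, $V$ is locally Lipschitz on $\mathcal O$, and $D^2V$ is a measure there. Its total variation on a compact subset of $\mathcal O$ has a finite bound, which depends on $P$ and $\|\cdot\|_A$ only through $k$.*

By Lemma 1 it suffices to estimate $D^2u(b,\cdot)$ on a ball $B_\rho$. In this section, constants depend on $N$ only through $k$, and do not depend on the parameter $\delta$ introduced below.

For $t\geqslant(s+b)/2$, choose $\ell$ so that $u(t,\cdot)$ is $\ell$-Lipschitz on $B_{\rho+4}$ and minimizers ending there have speed at most $\ell-1$. Choose $L\geqslant\ell$, and then $m$, so that for $|q|\leqslant\rho+3$,

$$f(t,q,v)-\ell|v|\geqslant f(t,q,0)+1\quad(|v|\geqslant L),\qquad |f_v(t,q,v)|<m\quad(|v|\leqslant L+2).$$

Let $\varepsilon>0$ be small, $|q|\leqslant\rho+3$ and $|\pi|\leqslant m$. Take the solution of the smooth system $\dot x=H_p$, $\dot p=-H_x$ which equals $(q,\pi)$ at time $T=t+\varepsilon$. Denote its value at time $t$ by $(Y,\Pi)$. Then

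$$Y=q-\varepsilon H_p+O(\varepsilon^2),\quad Y_q=\mathrm{Id}+O(\varepsilon),\quad Y_\pi=-\varepsilon H_{pp}+O(\varepsilon^2),\quad D^2Y=O(\varepsilon).\tag{7}$$

Here $H_p$ and $H_{pp}$ are evaluated at $(t,q,\pi)$, and $D^2$ refers to $(q,\pi)$.

Thus $\pi\mapsto-Y$ is strongly monotone. By Brouwer's theorem, the range of $Y$ contains all $x$ with $|x-q|\leqslant(L+1)\varepsilon$. Let $F$ be the integral of $f$ along the solution, regarded as a $C^2$ function of $(t,x,T,q)$. The first variation formula is

$$dF=-\Pi\cdot dx+H(t,x,\Pi)\,dt+\pi\cdot dq-H(T,q,\pi)\,dT.\tag{8}$$

Differentiating $Y(q,F_q)=x$ and using (7), we obtain

$$Y_q=-Y_\pi F_{qq},\qquad \frac c\varepsilon\,\mathrm{Id}\leqslant F_{qq}\leqslant\frac{C_1}\varepsilon\,\mathrm{Id},\qquad |F_{xx}|\leqslant\frac C\varepsilon .\tag{9}$$

Also $F=\varepsilon f(t,q,(q-x)/\varepsilon)+O(\varepsilon^2)$.

Now let the horizon move. Take a large constant $\kappa$, specified below, and then a small $\tau\leqslant1/\kappa$. For $0<\delta\leqslant\tau$, define $\varepsilon(t)$ on $[b-\tau,b]$ by

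$$\dot\varepsilon=-1-\kappa\varepsilon,\qquad\varepsilon(b)=\delta,\qquad T(t)=t+\varepsilon(t).\tag{10}$$

Then $\dot T=-\kappa\varepsilon$, $\varepsilon\leqslant5\tau$ and $\varepsilon(b-\tau)\geqslant\tau$. Write $F(t,x,q)$ for the value with $T=T(t)$, and put

$$w(t,q)=\min\{u(t,x)+F(t,x,q):\ |x-q|\leqslant(L+1)\varepsilon(t)\}.\tag{11}$$

Comparison with $x=q$ shows that every minimizer satisfies $|x-q|\leqslant L\varepsilon$. Call $(q,\pi)$ *optimal at time $t$* if $x=Y(q,\pi)$ is a minimizer. Then $u(t,x)+F(t,x,\cdot)$ touches $w(t,\cdot)$ from above at $q$, with gradient $\pi$. Hence $w(t,\cdot)$ is $m$-Lipschitz, and is semiconcave with constant $C_1/\varepsilon$.

For the next two lemmas, assume that $N$ is smooth in $x$, with derivatives continuous in $(t,x)$. Define

$$G(t,q,\pi)=N(t,Y)+\kappa\varepsilon H(T,q,\pi).\tag{12}$$

Its Hessian in $(q,\pi)$ is

$$D^2G=(DY)^{\mathsf T}N_{xx}\,DY+\mathcal E,\qquad \mathcal E=\kappa\varepsilon D^2H+\sum_iN_{x_i}D^2Y_i .\tag{13}$$

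By (7), $\kappa$ can be chosen, using only the bound $|N_x|\leqslant k$, so that $\mathcal E_{\pi\pi}$ is positive definite. Then $G$ is strictly convex in $\pi$, and

$$|\mathcal E|\leqslant C\varepsilon,\qquad |G_\pi|\leqslant C_2\varepsilon\leqslant1 .$$

Let $\Omega_t$ be the ball about $0$ of radius $\rho+1+C_2\int_{b-\tau}^t\varepsilon$.

**LEMMA 2.** *Let $q_0\in\Omega_{t_0}$, and let $(q_0,\pi_0)$ be optimal at time $t_0$. The solution of*

$$\dot q=-G_\pi,\qquad\dot\pi=G_q\tag{14}$$

*with these initial values exists on $[t_0,b]$, and $q(t)\in\Omega_t$. For $t>t_0$, $\pi(t)$ is the only vector for which $(q(t),\pi(t))$ is optimal at time $t$.*

**PROOF.** The assertion about $\Omega_t$ follows from the bound on $G_\pi$. By (8), the substitution $(x,p)=(Y,\Pi)$ satisfies

$$p\cdot dx-(H-N)\,dt=\pi\cdot dq+G\,dt-dF .$$

It is therefore a canonical transformation taking (14) to (6).

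Let $y$ be a Lipschitz arc with $|y-q|<(L+1)\varepsilon$, and put $\varpi=F_q(t,y,q)$. Then (8) and Fenchel's inequality give

$$\frac d{dt}F(t,y,q)+f(t,y,\dot y)+N(t,y)\geqslant G(t,q,\varpi)+\varpi\cdot\dot q .\tag{15}$$

Equality holds for $x(t)=Y(q(t),\pi(t))$, because $\dot x=H_p(t,x,\Pi)$.

Take $t_1>t_0$ such that $|x-q|<(L+1)\varepsilon$ on $[t_0,t_1]$. Dynamic programming gives

$$u(t_1,x(t_1))+F(t_1,x(t_1),q(t_1))\leqslant w(t_0,q_0)+\int_{t_0}^{t_1}[G(t,q,\pi)+\pi\cdot\dot q]\,dt .$$

Let $y_1$ be any minimizer for $w(t_1,q(t_1))$, and let $y$ minimize (5) at $(t_1,y_1)$. For $t_0\leqslant t\leqslant t_1$,

$$|y(t)-q(t)|\leqslant L\varepsilon(t_1)+\ell(t_1-t)\leqslant L\varepsilon(t).$$

So (15) applies to $y$, and gives

$$w(t_1,q(t_1))\geqslant w(t_0,q_0)+\int_{t_0}^{t_1}[G(t,q,\varpi)+\varpi\cdot\dot q]\,dt .$$

Since $\dot q=-G_\pi(t,q,\pi)$ and $G$ is strictly convex, the last integrand is least exactly when $\varpi=\pi$. Comparing the two inequalities gives $\varpi=\pi$ almost everywhere, and hence everywhere by continuity. Thus $y_1=x(t_1)$. In particular $|x(t_1)-q(t_1)|\leqslant L\varepsilon(t_1)$, so the solution continues to time $b$. ∎

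For each point $q_0\in\Omega_{t_0}$ where $w(t_0,\cdot)$ is differentiable, start (14) with $\pi_0=\nabla w(t_0,q_0)$. Lemma 2 and uniqueness for (14) show that $q_0\mapsto q(t)$ is injective. If $q_0$ is an Alexandrov point, then $q(t)$ and $\pi(t)$ have derivatives $J(t)$ and $J'(t)$ with respect to $q_0$. Put

$$j=\det J,\qquad R=J'J^{-1},\qquad \lambda=\max\{0,\text{ largest eigenvalue of }R\}.$$

**LEMMA 3.** *Suppose $t_0<t_1$ and $\varepsilon(t_0)\leqslant2\varepsilon(t_1)$. Set $\Lambda=C_1/\varepsilon(t_1)$. Then on $[t_0,t_1]$ we have $j>0$, $\lambda\leqslant\Lambda$, and*

$$\frac d{dt}\big[(\Lambda-\lambda)j\big]\geqslant-C(1+\lambda)j\qquad\text{a.e.}\tag{16}$$

**PROOF.** Work first on the maximal interval from $t_0$ on which $j>0$. The matrix $R$ is symmetric, and linearizing (14) gives

$$\dot R=G_{qq}+G_{q\pi}R+RG_{\pi q}+RG_{\pi\pi}R,\qquad \frac1j\frac{dj}{dt}=-\operatorname{tr}(G_{\pi q}+G_{\pi\pi}R).$$

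For two neighbouring optimal pairs, add the two inequalities which express touching from above. The result is

$$\Delta\pi\cdot\Delta q\leqslant\Delta q\cdot F_{qq}\Delta q+o(|\Delta q|^2).$$

By Lemma 2, therefore, $\Gamma=F_{qq}-R$ is positive semidefinite. In particular $\lambda\leqslant\Lambda$.

Let $M=Y_\pi^{\mathsf T}N_{xx}Y_\pi$ and $\sigma=\operatorname{tr}(M\Gamma)\geqslant0$. By (9), $Y_q+Y_\pi R=-Y_\pi\Gamma$. So the first term of (13) contributes $\Gamma M\Gamma$ to $\dot R$, and $\sigma$ to $j^{-1}dj/dt$. Since $\mathcal E_{\pi\pi}\geqslant0$ and $R\leqslant\lambda\,\mathrm{Id}$,

$$\frac1j\frac{dj}{dt}\geqslant\sigma-C\varepsilon(1+\lambda).\tag{17}$$

The right side is bounded below, because $\varepsilon\Lambda\leqslant2C_1$. Hence $j$ does not vanish on $[t_0,t_1]$.

The function $\lambda$ is Lipschitz. Where it is positive and differentiable, let $e$ be a corresponding unit eigenvector, so that $\dot\lambda=e\cdot\dot Re$. The matrix $\Gamma^{1/2}M\Gamma^{1/2}$ is positive semidefinite with trace $\sigma$, whence

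$$e\cdot\Gamma M\Gamma e\leqslant(e\cdot\Gamma e)\,\sigma\leqslant(\Lambda-\lambda)\sigma .$$

The remaining part of $e\cdot\dot Re$ is the form $\mathcal E$ evaluated at $(e,\lambda e)$. Thus

$$\dot\lambda\leqslant(\Lambda-\lambda)\sigma+C\varepsilon(1+\lambda)^2 .\tag{18}$$

This also holds almost everywhere on $\{\lambda=0\}$, where $\dot\lambda=0$.

Multiply (17) by $\Lambda-\lambda$ and subtract (18). The terms in $\sigma$, which alone contain second derivatives of $N$, cancel. Since $\varepsilon\lambda\leqslant\varepsilon\Lambda\leqslant2C_1$, (16) follows. ∎

**PROOF OF THEOREM 1.** Suppose first that $N$ is smooth. Let $\lambda(t,q)$ be the positive part of the largest eigenvalue of $\nabla^2w(t,q)$, and put

$$E(t)=\int_{\Omega_t}\lambda(t,q)\,dq .$$

Take $t_0,t_1$ as in Lemma 3. For fixed $t\in[t_0,t_1]$, the map $q_0\mapsto q(t)$ is injective with positive Jacobian. So $q(t)$ is an Alexandrov point for almost every $q_0$, and there the chain rule gives $R=\nabla^2w(t,q(t))$.

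Integrate (16) in $t$ and $q_0$, and use the area formula. The image of $\Omega_{t_0}$ lies in $\Omega_t$, and $\Lambda-\lambda\geqslant0$ also outside that image. Hence

$$\Lambda|\Omega_{t_1}|-E(t_1)\geqslant\Lambda|\Omega_{t_0}|-E(t_0)-C\int_{t_0}^{t_1}(1+E)\,dt .$$

Moreover,

$$\Lambda(|\Omega_{t_1}|-|\Omega_{t_0}|)\leqslant C\Lambda\int_{t_0}^{t_1}\varepsilon\,dt\leqslant C(t_1-t_0).$$

Therefore $E(t_1)\leqslant E(t_0)+C\int_{t_0}^{t_1}(1+E)\,dt$. By subdivision this holds for all $t_0<t_1$. The function $E$ is bounded, and $E(b-\tau)\leqslant C_1|\Omega_{b-\tau}|/\tau$. Gronwall's inequality gives $E(b)\leqslant C$.

Write $w_\delta=w(b,\cdot)$. The matrix measure $\lambda\,\mathrm{Id}\,dq-D^2w_\delta$ is positive semidefinite, so its variation is controlled by its trace. Test the trace against a cutoff function supported in $\Omega_b$ and equal to $1$ on $B_\rho$. Integrating the Laplacian by parts, and using $|\nabla w_\delta|\leqslant m$, we get

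$$|D^2w_\delta|(B_\rho)\leqslant C .\tag{19}$$

For general $N$, mollify in $x$. This preserves convexity and the Lipschitz constant. The resulting functions $N$, $u$ and $w_\delta$ converge uniformly, so (19) persists. Finally, $|w_\delta-u(b,\cdot)|\leqslant C\delta$, and we let $\delta\downarrow0$. ∎

## 4. Duality and converse duality

**THEOREM 2 (Duality).** *Assume* (A), *and let $Z\subset\mathcal O$ be compact. There is a constant $C$ such that, for every $K>0$,*

$$\max_\mu\Psi_K(\mu)=V(\beta)$$

*for all $\beta\in Z$ outside a set of measure at most $C/K$. Consequently, for almost every $\beta\in\mathcal O$, the dual $(\mathrm D_K)$ has a solution with no gap whenever $K$ is large enough.*

**PROOF.** By compactness it suffices to work near a point $\beta_0$, with $K$ large. Take $\rho>|\beta_0|$.

At each Alexandrov point $q\in B_\rho$ of $w_\delta$, the minimizer in (11) is $X(q)=Y(q,\nabla w_\delta(q))$. With $R=\nabla^2w_\delta(q)$, (9) gives

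$$DX=Y_q(\mathrm{Id}-F_{qq}^{-1}R).$$

The eigenvalues of $F_{qq}^{-1}R$ are real and at most $\min\{1,C\delta\lambda\}$. Therefore $\det DX\geqslant0$, and

$$\det DX\geqslant1-C\delta(1+\lambda).$$

If $u(b,\cdot)$ is differentiable at $x=X(q)$, its gradient is $-F_x=\Pi$, and $(x,\Pi)$ determines $q$. So almost every $x$ has at most one preimage. By the area formula and (19), the image of $X$ has measure at least $|B_\rho|-C\delta$. It lies in $B_{\rho+L\delta}$, and hence covers $B_\rho$ except for measure $C\delta$.

Let $\beta=X(q)$ be near $\beta_0$. Minimality in (11) and the bound on $F_{xx}$ give

$$V(\beta')\geqslant V(\beta)+\Pi\cdot(\beta'-\beta)-\frac C\delta|\beta'-\beta|^2$$

for $|\beta'-\beta|\leqslant\delta$. With a larger $C$, this extends to a fixed neighbourhood of $\beta_0$ because $V$ is Lipschitz there, and then to all $\beta'$ because $V\geqslant0$. It is (4) with $\delta=2C/K$. ∎

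The rate cannot be improved. Take $I=[0,2]$, $n=1$, $\alpha=0$, $f=\frac12\dot x^2$, $P=0$ and the constraint $|x|\geqslant1-2|t-1|$. Then $V(\beta)=\frac12+\frac12(1-|\beta|)^2$ for $|\beta|<1$. Putting $\beta'=-\beta$ shows that (4) fails when $0<|\beta|<1/(K+1)$.

**THEOREM 3 (Converse duality).** *Assume* (A). *For almost every $\beta\in\mathcal O$ there is $K_0$ such that the following hold for $K>K_0$. The dual $(\mathrm D_K)$ has the unique solution $\bar\mu=\nabla V(\beta)$. An admissible arc attains the infimum defining $\Psi_K(\bar\mu)$ if and only if it is optimal for* (P). *Any admissible arc attaining $\Psi_K(\bar\mu+d)$ satisfies*

$$|x(b)-\beta|\leqslant\frac{2|d|}{K-K_0}.$$

**PROOF.** Take $\beta$ where $V$ is differentiable and (4) holds for some $K_0$ and some $\mu$. Inequality (4) forces $\mu=\nabla V(\beta)$, which proves the first assertion.

If $x$ attains $\Psi_K(\bar\mu+d)$ and $z=x(b)-\beta$, then

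$$V(\beta)\geqslant\Phi(x)-(\bar\mu+d)\cdot z+\tfrac K2|z|^2\geqslant V(\beta)-d\cdot z+\tfrac12(K-K_0)|z|^2 .$$

This gives the estimate. For $d=0$ it gives $z=0$ and $\Phi(x)=V(\beta)$. Conversely, an optimal arc attains $\Psi_K(\bar\mu)=V(\beta)$. ∎

Thus the dualized constraint function is automatically continuous in the multiplier at $\bar\mu$. This is the property which the solvability hypothesis supplies in [11].

## 5. Second order sensitivity

In several variables, Theorem 1 alone yields second derivatives only in an averaged sense. They exist also in the pointwise sense.

**THEOREM 4 (Sensitivity).** *Assume* (A). *For almost every $\beta\in\mathcal O$ the following hold.*

(i) *There is a symmetric matrix $W$ such that*
$$V(\beta+z)=V(\beta)+\nabla V(\beta)\cdot z+\tfrac12z\cdot Wz+o(|z|^2).$$

(ii) *There are $h>0$ and $C$ such that, if $x$ and $y$ are optimal for the end values $\beta$ and $\beta'$, with $\beta'$ near $\beta$, then*
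$$\max_{[b-h,b]}\big(|y-x|+|\dot y-\dot x|\big)\leqslant C|\beta'-\beta| .$$
*In particular, all optimal arcs for $\beta$ coincide on $[b-h,b]$.*

**PROOF.** Work with (5), near a point $\beta_0$. Let $y$ be a minimizer ending at $\beta'$, with costate $p$. For $|z|\leqslant h$ and $h$ small, add $z(t-b+h)^+/h$ to $y$. Taylor's formula and (6) give

$$V(\beta'+z)\leqslant V(\beta')+p(b)\cdot z+\frac{C|z|^2}h+|z|\int_{b-h}^b\operatorname{diam}\partial N\big(t,\bar B_{|z|}(y(t))\big)\,dt .\tag{20}$$

Taking $h=|z|^{1/2}$ shows that $p(b)=\nabla V(\beta')$ whenever this gradient exists.

*Step 1: the arcs do not merge at once.* Since $\nabla V$ has bounded variation, almost every end value lies in one of countably many sets $Z$ on which $\nabla V$ exists and is Lipschitz. Fix such a set, and choose a minimizer $x_\beta$, with costate $p_\beta$, for each $\beta\in Z$.

For $\beta,\beta'\in Z$ put $\xi=x_{\beta'}-x_\beta$ and $\eta=p_{\beta'}-p_\beta$. By (6), monotonicity of $\partial N$ and $H_{pp}>0$,

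$$\frac d{dt}(\xi\cdot\eta)\geqslant c|\eta|^2-C|\xi||\eta|-C|\xi|^2\geqslant-C|\xi|^2 .$$

Also $\xi(b)\cdot\eta(b)\leqslant C|\xi(b)|^2$.

Write $\dot\xi=U\eta+O(|\xi|)$, where $U(t)=\int_0^1H_{pp}(t,x_\beta,p_\beta+r\eta)\,dr$. This matrix is uniformly positive definite and Lipschitz in $t$. Hence $\gamma=\xi\cdot U^{-1}\xi$ satisfies

$$\dot\gamma(t)\leqslant2\xi\cdot\eta+C\gamma\leqslant C\max_{[t,b]}\gamma .$$

Integrating up to a time where the maximum is attained gives $\gamma(t)\geqslant(1-C(b-t))\max_{[t,b]}\gamma$. So there are $h_0>0$ and $C_3$, depending on $Z$, with

$$|\beta'-\beta|\leqslant C_3|x_{\beta'}(t)-x_\beta(t)|\qquad(b-h_0\leqslant t\leqslant b).\tag{21}$$

*Step 2: oscillation along almost every arc.* Every finite convex function $\varphi$ satisfies

$$\operatorname{diam}\partial\varphi(\bar B_r(x))\leqslant Cr^{1-n}\Delta\varphi(B_{2r}(x)).\tag{22}$$

To see this, normalize $\nabla\varphi$ to have mean zero on $B_{2r}(x)$. If $\zeta\in\partial\varphi(y)$ and $|y-x|\leqslant r$, monotonicity gives $|\nabla\varphi(y+z)|\geqslant|\zeta|/2$ for almost all $z$ with $|z|<r$ and $z\cdot\zeta\geqslant|z||\zeta|/2$. Now apply Poincaré's inequality and $|D^2\varphi|\leqslant\Delta\varphi$.

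Let $\nu$ be the locally finite measure $\Delta_xN(t,\cdot)\,dt$, and put

$$\mathcal T(\beta,r)=\{(t,x):\ b-h_0\leqslant t\leqslant b,\ |x-x_\beta(t)|<r\}.$$

By (21), disjoint balls $B_{C_3r}(\beta)$ give disjoint tubes. Vitali's covering lemma then shows that

$$\Big\{\beta\in Z:\ \sup_{r\leqslant1}r^{-n}\nu(\mathcal T(\beta,r))>M\Big\}$$

has outer measure at most $C/M$. Hence, for almost every $\beta\in Z$, (22) gives

$$\int_{b-h_0}^b\operatorname{diam}\partial N\big(t,\bar B_r(x_\beta(t))\big)\,dt\leqslant C_\beta r\qquad(r>0).\tag{23}$$

For large $r$ this follows simply from the bound $k$ on subgradients.

*Step 3: proof of* (i). By (20) and (23), $V$ is touched from above by a paraboloid at almost every point. By Theorem 2 it is also touched from below.

On a fixed ball, almost every point therefore lies in one of countably many sets $Z'$ where both paraboloids have bounded openings. The supremum of the lower paraboloids is semiconvex, and the infimum of the upper ones is semiconcave. These two functions enclose $V$ and equal it on $Z'$. At a density point of $Z'$ which is an Alexandrov point of both, their second order expansions agree. This proves (i).

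*Step 4: proof of* (ii). Let $\beta$ satisfy (i) and (23), and let $y$ be any minimizer ending at $\beta'$, with costate $p$. Put $\xi=y-x_\beta$, $\eta=p-p_\beta$, $d=|\beta'-\beta|$ and $e=|\eta(b)|$. Let $\bar\xi$ and $\bar\eta$ be the maxima of $|\xi|$ and $|\eta|$ on $[b-h,b]$. By (6) and (23),

$$\bar\xi\leqslant d+Ch(\bar\xi+\bar\eta),\qquad\bar\eta\leqslant e+Ch(\bar\xi+\bar\eta)+C_\beta\bar\xi .$$

For small $h$ it follows that $\bar\xi\leqslant2d+Che$ and $\bar\eta\leqslant C_\beta(d+e)$.

If $d=0$, then $e=0$. If $0<d\leqslant h$ and $e>0$, apply (20) with $z=-d\,\eta(b)/e$. Using (i) and (23), we get

$$ed\leqslant C_\beta d^2+Cd^2/h+C_\beta d(\bar\xi+d).$$

Thus $e\leqslant C_\beta d/h+C_\beta he$. Fix $h$ so small that the last term can be absorbed. Then $\bar\xi+\bar\eta\leqslant Cd$, and (ii) follows from (6). ∎

## 6. Related problems

After Lemma 1, only the representation (5) and the bound $V\geqslant0$ were used. The results therefore hold when $x(a)$ is left free.

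They also hold jointly in $(\alpha,\beta)$, with both end conditions dualized, if the constraints are slack near both ends. For this, reverse time on a short initial interval and pair it with the terminal interval. This gives (5) in $\mathbf R^{2n}$, with $u_0$ the cost of the middle part.

The function (5) is the variational solution of

$$u_t+H(t,x,\nabla u)=N(t,x).$$

Thus, under (A), its gradient has locally bounded variation at every time after the initial one, for any convex Lipschitz source $N$ as in Section 2. The classical semiconcavity estimate requires an upper bound on $D^2N$ instead.

Consider next the constraint $\|Qx\|_B\leqslant1$ of Fletcher and Watson [14], with $Q$ constant. It defines a closed convex set $\mathcal X$, which we suppose contains $\alpha$. Let $f=\frac12|\dot x|^2+f_0(t,x)$ satisfy (A), with $f_0$ uniformly Lipschitz in $x$. Projection on $\mathcal X$ does not increase speed. So, for $\beta\in\mathcal X$, the constraint may be replaced by a term $k'\operatorname{dist}(x,\mathcal X)$ in $N$, with $k'$ large. Theorems 1 and 2 then hold on compact subsets of $\mathcal X$, up to its boundary.

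## 7. A static case, and a bound on the velocity

The preceding results need an unrestricted velocity near the end point. Without this, the optimal value may have no regularity beyond Lipschitz continuity.

Write $x=(z,y)\in\mathbf R\times\mathbf R^4$. Fix a smooth $\psi\geqslant0$ supported in $[0,5]$, with $\psi=1$ on $[2,3]$ and $\ddot\psi\leqslant2$. Fix also a smooth $\chi$ supported in $[2,3]$, with $0\leqslant\chi\leqslant2$ and $\int\chi=1$.

**THEOREM 5.** *Let $\phi\colon[0,1]\to\mathbf R$ be $1$-Lipschitz, with $\phi(0)=0$. There are a norm $\|\cdot\|_A$ on $\mathbf R^5$ and a constant $M$ such that*

$$\min\{\|(z,y)\|_A:\ |y|^2\geqslant1\}=M+\phi(z)\qquad(0\leqslant z\leqslant1).\tag{24}$$

*For this norm, consider the continuous program*

$$\text{Minimize}\quad\int_0^6\big[\tfrac12|\dot x|^2+2|z|+2|y|+\chi(t)\|x\|_A\big]dt$$

*subject to $x(0)=(1,0)$, $x(6)=(\beta_1,\beta_2)$, $|y|^2\geqslant\psi(t)^2$ and $\dot z\leqslant0$. For $0<\beta_1<1$ and $|\beta_2|<1$, its optimal value is*

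$$V(\beta)=\phi(\beta_1)+12\beta_1+\tfrac43(1-\beta_1)^{3/2}+\tfrac43|\beta_2|^{3/2}+\text{constant}.\tag{25}$$

**PROOF.** Take a sequence $d_i\in\{0,1\}^3$, and let $\bar d_i\in\{0,\dots,7\}$ be $d_i$ read as a binary number. Put

$$c^0=\tfrac12\sum_{i\geqslant1}(2/5)^id_i,\qquad c=\big(c^0,\sqrt{1-|c^0|^2}\big),\qquad\zeta(c)=\sum_{i\geqslant1}8^{-i}\bar d_i .$$

The points $c$ form a compact subset $\mathcal C$ of the unit sphere, and $|c^0|\leqslant1/\sqrt3$. If two sequences first differ at place $i$, then $|c-c'|\geqslant\frac16(2/5)^i$ and $|\zeta(c)-\zeta(c')|\leqslant8^{1-i}$. Hence $\zeta$ is well defined, maps $\mathcal C$ onto $[0,1]$, and satisfies

$$|\zeta(c)-\zeta(c')|\leqslant k_0|c-c'|^2,\qquad k_0=288 .$$

For each unit vector $e$, let $\zeta_e$ be the value of $\zeta$ at a nearest point of $\mathcal C$. For $y\in\mathcal C$, that point is within $2|e-y|$ of $y$, so

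$$|\zeta_e-\zeta(y)|\leqslant8k_0(1-e\cdot y).\tag{26}$$

Take $M=16k_0+2$, and define a norm by

$$\|(z,y)\|_A=\sup_{|e|=1,\ e_4\geqslant0}\big\{|z-\zeta_e\,e\cdot y|+(M+\phi(\zeta_e))\,|e\cdot y|\big\}.$$

Let $0\leqslant z\leqslant1$ and $r=|y|\geqslant1$. Choosing $e=\pm y/r$ gives

$$\|(z,y)\|_A\geqslant|z-\zeta_e|+M+\phi(\zeta_e)+(M-2)(r-1)\geqslant M+\phi(z).$$

Now choose $y\in\mathcal C$ with $\zeta(y)=z$, and put $\vartheta=e\cdot y$. Then $\vartheta\geqslant-1/\sqrt3$. If $\vartheta<0$, the expression in braces is at most $2+(M+1)/\sqrt3\leqslant M-1$. If $\vartheta\geqslant0$, it is at most

$$M+\phi(z)+2|z-\zeta_e|-(M-2)(1-\vartheta)\leqslant M+\phi(z),$$

by (26). This proves (24).

For (25), use the following consequence of convexity and integration by parts. Suppose that $\dot r_0$ is Lipschitz on an interval, that $(2-\ddot r_0)(r-r_0)\geqslant0$, and that $\dot r_0(r-r_0)$ vanishes at both ends. Then

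$$\int(\tfrac12\dot r^2+2r)\,dt\geqslant\int(\tfrac12\dot r_0^2+2r_0)\,dt .$$

A feasible arc has $\beta_1\leqslant z\leqslant1$. Apply the inequality three times:

* on $[0,1]$, with $r=z-\beta_1$ and $r_0=\big((\sqrt{1-\beta_1}-t)^+\big)^2$;
* on $[0,5]$, with $r=|y|$ and $r_0=\psi$;
* on $[5,6]$, with $r=|y|$ and $r_0=\big((\sqrt{|\beta_2|}-6+t)^+\big)^2$.

On $[1,6]$, (24) and $\chi\leqslant2$ give

$$2z+\chi\|x\|_A\geqslant2\beta_1+\chi\,(M+\phi(\beta_1)).$$

Adding these bounds gives the right side of (25). They are all attained when $z-\beta_1$ and $|y|$ are the stated functions $r_0$, with $z=\beta_1$ on $[1,6]$. Here $y$ is taken parallel to $\beta_2$ on $[5,6]$, and $y=\psi c$ on $[0,5]$, where $c\in\mathcal C$ and $\zeta(c)=\beta_1$. ∎

This program has the form (P), with $f=\frac12|\dot x|^2$, since its three norm terms combine into one. Without the constraint $\dot z\leqslant0$, Theorems 1 to 4 would apply to it.

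Now choose $\phi'$ continuous and approximately differentiable almost nowhere [15]. Then $\phi'$ agrees with no function of bounded variation on a set of positive measure. So $\nabla V$ does not have bounded variation. Moreover, (4) can hold only on a null set of the end values in (25). Otherwise $\phi$ would agree with a semiconvex function on a set of positive measure, and their derivatives would agree almost everywhere on that set. Thus, for almost all these end values, no $(\mathrm D_K)$ has a solution with zero gap.

Finally, omit the constraint $\dot z\leqslant0$ and take $\chi=0$. Then $y=\psi c$ on $[0,5]$ is optimal for every unit vector $c$. So the uniqueness in Theorem 4 cannot be extended to the whole interval.
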